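\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\To}{\rightrightarrows}
\newcommand{\NN}{\mathbb N}
\newcommand{\NC}{\mathcal N(C)}
\newcommand{\NX}{\mathcal N(X)}
\newcommand{\MM}{\mathcal M(X)}
\newcommand{\JJ}{\mathcal J(X)}
\newcommand{\UU}{\mathcal U}
\newcommand{\bB}{\mathbf B}
\newcommand{\tro}{\tilde\rho}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Most Maximally Monotone Operators Have a\\ Super-regular Resolvent with a Rate:\\ Two Sharp Porosity Thresholds}
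\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Wang proved that a maximally monotone operator on a Hilbert space has a unique zero and a super-regular resolvent, unless it lies in a set of first category. We show that this exceptional set is $\sigma$-lower porous in the same metric, and we determine exactly which rates of convergence hold outside a $\sigma$-porous set. Let $(a_n)$ be a positive nonincreasing null sequence. The operators for which the error of the resolvent iteration fails to be $o(a_n)$ along a subsequence always form a set of first category. This set is $\sigma$-upper porous if and only if $(a_n)$ does not decay faster than every power of $1/n$, and it is $\sigma$-lower porous if and only if $\inf_n na_n>0$. Both thresholds are valid for every step size and relaxation parameter, and also for nonexpansive self-mappings of bounded closed convex sets in Banach spaces. Finally, outside a single $\sigma$-lower porous set, the Douglas--Rachford and Peaceman--Rachford operators are super-regular whatever the second operator may be.
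\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09; Secondary 47H10, 47J25, 54E52.}

\section{Introduction}

We fix a real Hilbert space $X\ne\{0\}$ and write $\MM$ for the set of maximally monotone operators $A\colon X\To X$. The \emph{resolvent} of $A$ is $J_A:=(\Id+A)^{-1}$, and its \emph{reflected resolvent} is $R_A:=2J_A-\Id$. The relaxed proximal point algorithm looks for a zero of $A$ by iterating
\[
T_{A,\gamma,\lambda}:=(1-\lambda)\Id+\lambda R_{\gamma A},\qquad \gamma>0,\quad 0<\lambda\le1 .
\]
In particular $T_{A,1,1/2}=J_A$ and $T_{A,1,1}=R_A$.

Our arguments concern nonexpansive mappings, and they apply to more domains than $X$. Let $C$ be a closed convex subset of a real Banach space, with $0\in C\neq\{0\}$. We assume that \emph{either $C$ is bounded or the Banach space is a Hilbert space}. Put $\bB_r(z):=\{x\in C:\|x-z\|\le r\}$ and
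\[
\NC:=\{T\colon C\to C:\ \|Tx-Ty\|\le\|x-y\|\ \ \forall x,y\in C\}.
\]
With $\|T\|_m:=\sup_{x\in\bB_m(0)}\|Tx\|$, the formulas
\[
\rho(S,T):=\sum_{m=1}^\infty\frac1{2^m}\,\frac{\|S-T\|_m}{1+\|S-T\|_m},
\qquad \tro(A,B):=\rho(R_A,R_B)
\]
define complete metrics on $\NC$ and on $\MM$. These are the metrics of \cite{Wang}. If $C$ is bounded, then $\rho$ is bi-Lipschitz equivalent to the supremum metric.

Following Reich and Zaslavski \cite{RZ00}, we call $T\in\NC$ \emph{super-regular} if there is a point $x_T\in C$ such that
\[
e_n(T,s):=\sup_{x\in\bB_s(0)}\|T^nx-x_T\|\to0\qquad\text{for every }s>0 .
\]
Then $\Fix T=\{x_T\}$. Wang \cite[Theorems 2.15, 2.16 and Corollary 2.17]{Wang} showed that for all $A$ outside a first category subset of $\MM$, both $J_A$ and $R_A$ are super-regular, so that $A$ has a unique zero. We ask how small the exceptional set is and how fast $e_n$ tends to zero. The answers depend on each other.

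\begin{definition}
A \emph{rate} is a nonincreasing sequence $a=(a_n)$ of positive numbers tending to $0$. A sequence $a$ is \emph{rapidly decreasing} if $n^pa_n\to0$ for every $p>0$. A mapping $T\in\NC$ \emph{attains} the rate $a$ if it is super-regular and
\[
\liminf_{n\to\infty}\frac{e_n(T,s)}{a_n}=0\qquad\text{for every }s>0 .
\]
\end{definition}

The lower limit is unavoidable, because for most operators no prescribed bound on $e_n$ holds for all $n$ (Proposition~\ref{p:subseq}).

\emph{Let $E(a)$ be the set of $A\in\MM$ whose resolvent does not attain the rate $a$. Our main result, Theorem~\ref{t:threshold}, says that (i) $E(a)$ is $\sigma$-lower porous if and only if $\inf_n na_n>0$; (ii) $E(a)$ is $\sigma$-upper porous if and only if $a$ is not rapidly decreasing; (iii) $E(a)$ is of first category for every $a$. The same is true for the reflected resolvent. Statements (i) and (ii) hold for every $T_{A,\gamma,\lambda}$, and in the porous cases one exceptional set serves all $\gamma$ and $\lambda$ (Theorem~\ref{t:mono}).}

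For bounded $C$, generic convergence of iterates and its $\sigma$-porous form go back to De Blasi and Myjak \cite{DM76,DM89}; Reich and Zaslavski \cite{RZ01} strengthened the conclusion to contractivity in the sense of Rakotch. For unbounded domains, generic super-regularity comes from \cite{RZ00}, and $\sigma$-porosity is known for a weighted metric that generates a finer topology \cite{RZ16}. The closest result for $\rho$ is due to Bargetz, Reich and Thimm \cite{BRT}, who work in general hyperbolic spaces. Their exceptional set is $\sigma$-$\phi$-porous with $\phi(t)=-1/\log_2t$, which means that its holes at distance $r$ have radius $2^{-1/(\alpha r)}$. In Hilbert space we obtain holes of radius $\alpha r$. Planiden and Wang \cite{PW} treat subdifferentials by Baire category. Dymond \cite{Dym} relates the porosity of an exceptional set of mappings to the size of the set where the local Lipschitz constant is below one. We have not found the thresholds in (i) and (ii) in the literature, even for bounded $C$. To our knowledge, the iteration of holes in Proposition~\ref{p:key}(ii) and the closed sets of slow mappings in Section~\ref{s:slow} are new.

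We now collect the definitions and facts that will be used. For background on porosity see \cite{Zaj87,Zaj05}.

\begin{definition}
Let $(M,d)$ be a metric space, $E\subset M$ and $x\in M$. An \emph{$(\alpha,r)$-hole of $E$ at $x$} is an open ball of radius $\alpha r$ that misses $E$ and whose centre $y$ satisfies $d(x,y)\le r$. The set $E$ is \emph{lower porous at $x$} if, for some $\alpha\in(0,1)$, such holes exist for all small $r>0$. It is \emph{upper porous at $x$} if, for some $\alpha\in(0,1)$, they exist for arbitrarily small $r>0$. A set is lower (upper) porous if it is so at each of its points. Countable unions of such sets are called \emph{$\sigma$-lower ($\sigma$-upper) porous}.
\end{definition}

Both classes are stable under passing to subsets. A $\sigma$-lower porous set is $\sigma$-upper porous, and a $\sigma$-upper porous set is of first category.

\begin{fact}[Minty; see \cite{BC}]\label{f:minty}
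The map $A\mapsto R_A$ is a bijection, hence an isometry, of $\MM$ onto $\NX$. Given $A\in\MM$ and $\gamma>0$, each $x\in X$ is uniquely of the form $x=p+\gamma p^*$ with $(p,p^*)\in\gr A$, and then $J_{\gamma A}x=p$ and $R_{\gamma A}x=p-\gamma p^*$. In particular $\Fix T_{A,\gamma,\lambda}=A^{-1}(0)$.
\end{fact}

\begin{fact}\label{f:afp}
If $T\in\NC$ maps $\bB_m(0)$ into itself, then $\inf_{x\in\bB_m(0)}\|x-Tx\|=0$, by the contraction principle for $(1-\varepsilon)T$. In a Hilbert space, $T$ has a fixed point in $\bB_m(0)$ \emph{\cite{Browder}}.
\end{fact}

The next two criteria are known, and the second is a form of Foran's lemma; see \cite{Zaj87,Zaj05}. The Appendix contains proofs of the versions stated here.

\begin{fact}\label{f:foran}
Let $M$ be a complete metric space.
\begin{enumerate}
\item Let $F\subset M$ be nonempty and closed. If the points of $F$ at which $F$ is not lower porous are dense in $F$, then $F$ is not $\sigma$-lower porous.
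\item Let $\mathcal F$ be a family of nonempty closed subsets of $M$. Suppose that whenever an open set $W$ meets $F\in\mathcal F$, there are $F^*\in\mathcal F$ and an open set $W^*\subset W$ such that $F^*\subset F$, $F^*\cap W^*\ne\varnothing$, and $F$ is upper porous at no point of $F^*\cap W^*$. Then no member of $\mathcal F$ is $\sigma$-upper porous.
\end{enumerate}
\end{fact}

Section~\ref{s:main} establishes the rates, and Section~\ref{s:slow} shows that they are optimal. Section~\ref{s:split} deals with splitting methods.

{\bf Notation.} We write $\NN=\{1,2,\dots\}$, $\|T\|_\infty:=\sup_{x\in C}\|Tx\|$ and $t_+:=\max\{t,0\}$. For $T\in\NC$ put
\[
\Delta_T(x,y):=\|x-y\|-\|Tx-Ty\|\ge0 .
\]
The \emph{gap} of $T$ at $z\in\Fix T$ is the nondecreasing function
\[
g_{T,z}(t):=\inf\{\Delta_T(x,z):\ x\in C,\ \|x-z\|\ge t\},\qquad t>0,
\]
where $\inf\varnothing=+\infty$.

\section{Main results}\label{s:main}

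We show that most mappings send certain small balls well inside themselves, and then convert the radii of these balls into numbers of iterations. The definition of $\rho$ gives, for $m\in\NN$ and $0<\eta\le1$,
\begin{gather}
\rho(S,T)\le\|S-T\|_\infty,\qquad \rho(S,T)\le\|S-T\|_m+2^{-m},\label{e:up}\\
\rho(S,T)<2^{-m-1}\eta\quad\Longrightarrow\quad\|S-T\|_m<\eta.\label{e:down}
\end{gather}
For \eqref{e:down}, note that $u=\|S-T\|_m$ satisfies $u/(1+u)<\eta/2\le\eta/(1+\eta)$.

The first lemma supplies two perturbations. The radial collapse and the tent function in its proof are adapted from \cite[Lemmas 3.1 and 3.3]{Dym}. The idea of inserting a continuum of fixed points comes from \cite{DM76} and is also used in \cite{Wang}.

\begin{lemma}[local perturbations]\label{l:pert}
Let $T\in\NC$, $r>0$ and $z\in C$ satisfy $\|Tz-z\|\le r$. Put $w:=Tz$.
\begin{enumerate}
\item There is $T_1\in\NC$ with $\|T_1-T\|_\infty\le2r$ and $T_1\equiv w$ on $\bB_r(w)$.
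\item If $r<\diam C$, there is $T_2\in\NC$ with $\|T_2-T\|_\infty\le3r$ that has two fixed points in $\bB_r(w)$ at distance $r/2$ from each other.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $t:=2r$, $c(u):=(1-t/\|u\|)_+$ for $u\ne0$, and $c(0):=0$. We claim that $u\mapsto c(u)u$ is nonexpansive. It suffices to consider $\|u\|\ge\|v\|$ with $\|u\|>t$. Then
\[
0\le(c(u)-c(v))\|v\|\le\frac t{\|u\|}(\|u\|-\|v\|).
\]
The second inequality is an equality if $\|v\|\ge t$, and it reduces to $\|u\|\|v\|\le t\|u\|$ otherwise. Hence
\[
\|c(u)u-c(v)v\|\le c(u)\|u-v\|+\frac t{\|u\|}\|u-v\|=\|u-v\|.
\]
So $Sx:=z+c(x-z)(x-z)$ defines $S\in\NC$, with $\|S-\Id\|_\infty\le2r$ and $S\equiv z$ on $\bB_{2r}(z)\supset\bB_r(w)$. Take $T_1:=TS$.

(ii) Since $r<\diam C$, some point of $C$ is farther than $r/2$ from $w$. Thus $w+[0,r/2]e\subset C$ for a unit vector $e$. Let
\[
T_2x:=w+\min\{\|x-w\|,\ r-\|x-w\|\}\,e\qquad(x\in\bB_r(w)),
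\]
and $T_2x:=T_1x$ elsewhere. Both formulas are nonexpansive, and both give $w$ when $\|x-w\|=r$. By splitting at this sphere any segment that joins $\bB_r(w)$ to its complement, we see that $T_2\in\NC$. Moreover $\|T_2-T_1\|_\infty\le r/2$, and $T_2$ fixes $w$ and $w+(r/2)e$.
\end{proof}

In this section, only the next proof uses the alternative that $C$ is bounded or the space is a Hilbert space.

\begin{lemma}[invariant balls]\label{l:ball}
For each $j\in\NN$, the set of $T\in\NC$ such that $\|T\|_m>m-j$ for all $m\in\NN$ is lower porous.
\end{lemma}

\begin{proof}
If $C$ is bounded, the set is empty. In the Hilbert case let $T\in\NC$, $K:=\lceil\|T0\|\rceil$ and $0<r<1$. Choose $k\in\NN$ with $2^{-k}\le r<2^{1-k}$. The projection $\Pi$ onto the closed ball of radius $k+K$ about $0$ is nonexpansive and radial, so $\Pi T\in\NC$. As $\Pi T=T$ on $\bB_k(0)$, \eqref{e:up} gives $\rho(\Pi T,T)\le r$. Put $m:=k+K+j+1$. If $\rho(S,\Pi T)<2^{-m-1}$, then \eqref{e:down} gives $\|S\|_m\le k+K+1=m-j$. Since $2^{-m-1}>2^{-K-j-3}r$, we have found a $(2^{-K-j-3},r)$-hole at $T$.
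\end{proof}

\begin{definition}
Let $0\le\theta\le1/4$. A mapping $T\in\NC$ has a \emph{$\theta$-trap of radius $r>0$}, with centre $w\in C$, if $T(\bB_r(w))\subset\bB_{\theta r}(w)$.
\end{definition}

In that case, comparing $x$ with the nearest point of the segment $[w,x]$ that lies in $\bB_r(w)$, we get
\begin{equation}\label{e:trap}
\|Tx-w\|\le(\|x-w\|-r)_++\theta r\qquad\forall x\in C .
\end{equation}

\begin{lemma}\label{l:trap}
Suppose that $T\in\NC$ has $\frac14$-traps of arbitrarily small radius. Then $T$ is super-regular. If $0<\theta\le1/4$ and $T$ has a $\theta$-trap of radius $r$ with centre $w$, then $x_T\in\bB_{\theta r}(w)$ and
\[
g_{T,x_T}(r)\ge r/4,\qquad g_{T,x_T}(3\theta r)\ge\theta r .
\]
\end{lemma}

\begin{proof}
Take any trap $\bB_r(w)$ and any $s>0$. By \eqref{e:trap}, $T^n(\bB_s(0))\subset\bB_r(w)$ for all large $n$. As $r$ can be arbitrarily small, the diameter of $\bigcup_{n\ge N}T^n(\bB_s(0))$ tends to $0$ as $N\to\infty$. Hence $T$ is super-regular, and $x_T$ lies in every trap. Since $x_T=Tx_T$, it lies in $\bB_{\theta r}(w)$.

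Let $0<t\le3r/4$ and $\|x-x_T\|\ge t$. The point $y\in[x_T,x]$ with $\|y-x_T\|=t$ belongs to $\bB_r(w)$, so $\|Ty-x_T\|\le2\theta r$. Therefore $\|Tx-x_T\|\le\|x-x_T\|-t+2\theta r$, and $g_{T,x_T}(t)\ge t-2\theta r$. Take $t=3r/4$ and $t=3\theta r$.
\end{proof}

Lower porosity produces one trap at a time. Upper porosity lets us choose the scale of each hole, and so we can place a new trap just below those already present.

\begin{proposition}[abundance of traps]\label{p:key}\mbox{}
\begin{enumerate}
\item There is a $\sigma$-lower porous set $P\subset\NC$ such that every $T\notin P$ has, for each integer $j\ge4$, a $\frac1j$-trap of radius at most $1/j$.
\item Let $Q\subset(1,\infty)$ be unbounded. There is a $\sigma$-upper porous set $P_Q\supset P$ such that, for every $T\notin P_Q$ and $k\in\NN$, there are arbitrarily large $q\in Q$ for which $T$ has $\frac14$-traps of each of the radii $q^{-1},\dots,q^{-k}$.
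\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\mathcal N_0$ consist of the $T\in\NC$ that map some ball $\bB_m(0)$, $m\in\NN$, into itself. Its complement is lower porous by Lemma~\ref{l:ball}. It remains to show that
\[
P_j:=\{T\in\mathcal N_0:\ T\text{ has no $\tfrac1j$-trap of radius at most }1/j\}
\]
is lower porous. Let $T\in P_j$ map $\bB_m(0)$ into itself, and let $0<r\le1/j$. By Fact~\ref{f:afp} there is $z\in\bB_m(0)$ with $\|Tz-z\|\le r$. Take $w$ and $T_1$ from Lemma~\ref{l:pert}(i). Then $\rho(T_1,T)\le2r$ and $\bB_r(w)\subset\bB_{m+1}(0)$. If $\rho(S,T_1)<2^{-m-2}r/j$, then \eqref{e:down} shows that $S$ has a $\frac1j$-trap of radius $r$ with centre $w$. So $P_j$ has a $(2^{-m-3}/j,\,2r)$-hole at $T$.

(ii) For $k\ge0$ put $\theta_k:=\frac14-2^{-k-2}$. Call $q$ \emph{$k$-good} for $T$ if $T$ has $\theta_k$-traps of the radii $q^{-i}$, $1\le i\le k$. Thus every $q$ is $0$-good. Define
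\begin{align*}
G_k&:=\{T\notin P:\ \text{arbitrarily large $q\in Q$ are $k$-good for }T\},\\
P_{k,j}&:=\{T\in G_k:\ \text{no $q\in Q$ with $q\ge j$ is $(k+1)$-good for }T\},
\end{align*}
and let $P_Q:=P\cup\bigcup_{k\ge0,\,j\in\NN}P_{k,j}$. If $T\notin P_Q$, then $T\in G_0$, and by induction $T\in G_k$ for all $k$. So it suffices to prove that each $P_{k,j}$ is upper porous.

Let $T\in P_{k,j}$. By (i) and Lemma~\ref{l:trap}, $T$ is super-regular. Put $z:=x_T$ and fix an integer $m\ge\|z\|+2$. Take any $q\in Q$ that is $k$-good for $T$ and satisfies $q\ge\max\{j,\,3\cdot2^{k+3}\}$. Let $r:=q^{-k-1}$, and let $T_1$ be given by Lemma~\ref{l:pert}(i), with $w=z$.

Suppose that $\rho(S,T_1)<2^{-m-4}r$. Then $\|S-T_1\|_m<r/8$. As $\theta_{k+1}\ge1/8$, the mapping $S$ has a $\theta_{k+1}$-trap of radius $r$ with centre $z$. For $1\le i\le k$, the $\theta_k$-trap of $T$ of radius $q^{-i}$ contains $z$, and hence lies in $\bB_m(0)$. Since
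\[
\|S-T\|_m\le3r\le\frac3q\,q^{-i}\le2^{-k-3}q^{-i}=(\theta_{k+1}-\theta_k)q^{-i},
\]
it is a $\theta_{k+1}$-trap of $S$. Thus $q$ is $(k+1)$-good for $S$, and $S\notin P_{k,j}$. We have found a $(2^{-m-5},2r)$-hole of $P_{k,j}$ at $T$. Here $m$ depends only on $T$, and $r$ can be arbitrarily small.
\end{proof}

The following notion handles all step sizes and relaxations together.

\begin{definition}\label{d:variant}
Let $T,V\in\NC$ and $L\in\NN$. We call $V$ a \emph{variant of $T$ with constant $L$} if $\Fix V=\Fix T$ and
\[
\|x-Vx\|\le L\|x-Tx\|,\qquad g_{V,z}(Lt)\ge g_{T,z}(t)/L
\]
for all $x\in C$, $z\in\Fix T$ and $t>0$.
\end{definition}

For $0<\lambda\le1$, the mapping $V=(1-\lambda)\Id+\lambda T$ satisfies $\Delta_V\ge\lambda\Delta_T$. It is therefore a variant of $T$ with constant $\lceil1/\lambda\rceil$.

\begin{lemma}[change of step size]\label{l:step}
Let $A\in\MM$ and $\gamma>0$. Put $\Gamma:=\max\{1,\gamma\}$ and define $\Phi\colon X\to X$ by $\Phi(p+\gamma p^*):=p+p^*$ for $(p,p^*)\in\gr A$. Then, for all $x,y\in X$,
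\begin{gather}
\Gamma^{-1}\|x-y\|\le\|\Phi x-\Phi y\|\le(\Gamma/\gamma)\|x-y\|,\label{e:phi}\\
\Delta_{R_{\gamma A}}(x,y)\ge\frac\gamma{2\Gamma}\,\Delta_{R_A}(\Phi x,\Phi y).\label{e:delta}
\end{gather}
Moreover, $T_{A,\gamma,\lambda}$ is a variant of $R_A$, with a constant depending only on $\gamma$ and $\lambda$.
\end{lemma}

\begin{proof}
Let $x\ne y$. Write $x-y=u+\gamma v$, where $(u,v)$ is the difference of the corresponding points of $\gr A$. Then $\Phi x-\Phi y=u+v$ and $\scal uv\ge0$, and expanding the squares gives \eqref{e:phi}. Next,
\[
\Delta_{R_{\gamma A}}(x,y)=\frac{4\gamma\scal uv}{\|u+\gamma v\|+\|u-\gamma v\|}\ge\frac{2\gamma\scal uv}{\Gamma\|u+v\|},
\qquad
\Delta_{R_A}(\Phi x,\Phi y)\le\frac{4\scal uv}{\|u+v\|},
\]
which gives \eqref{e:delta}. Since $\Phi$ fixes every zero $z$ of $A$, the mapping $V:=T_{A,\gamma,\lambda}$ satisfies
\[
g_{V,z}(\Gamma t)\ge\frac{\lambda\gamma}{2\Gamma}\,g_{R_A,z}(t).
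\]
Finally let $x=p+p^*$ with $(p,p^*)\in\gr A$, so that $x-R_Ax=2p^*$. The mapping $\Id-R_{\gamma A}$ is $2$-Lipschitz and takes the value $2\gamma p^*$ at $p+\gamma p^*$. Hence
\[
\|x-Vx\|\le\|x-R_{\gamma A}x\|\le2(\gamma+|1-\gamma|)\|p^*\|\le(1+2\gamma)\|x-R_Ax\| .
\]
Any integer $L\ge\max\{1+2\gamma,\,2\Gamma/(\lambda\gamma)\}$ will do.
\end{proof}

Gaps bound the number of iterations in the following way. If $V\in\NC$, $z\in\Fix V$ and $u,v,c>0$, then
\begin{equation}\label{e:count}
g_{V,z}(v)\ge c\ \text{ and }\ n\ge u/c\quad\Longrightarrow\quad V^n(\bB_u(z))\subset\bB_v(z).
\end{equation}
Indeed, the distance to $z$ never increases along an orbit. If $x\in\bB_u(z)$ and $\|V^nx-z\|>v$, then each of the first $n$ steps reduces it by at least $c$. This gives $v<u-nc\le0$, which is absurd.

\begin{theorem}[rates for nonexpansive mappings]\label{t:general}\mbox{}
\begin{enumerate}
\item For each $T$ outside a $\sigma$-lower porous subset of $\NC$ there are integers $n_j\to\infty$ such that every variant $V$ of $T$ is super-regular and
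\[
n_j\,e_{n_j}(V,s)\to0\qquad\forall s>0 .
\]
\item Let $\Lambda\subset\NN$ be infinite. For each $T$ outside a $\sigma$-upper porous subset of $\NC$ there are $n_j\in\Lambda$ with $n_j\to\infty$ such that every variant $V$ of $T$ is super-regular and
\[
n_j^p\,e_{n_j}(V,s)\to0\qquad\forall s>0,\ \forall p>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T\notin P$, so that $T$ is super-regular, and put $z:=x_T$. Let $V$ be a variant of $T$ with constant $L$. Given $s>0$, put $u:=s+\|z\|$; then $\bB_s(0)\subset\bB_u(z)$.

(i) For $j\ge4$ let $r_j\le1/j$ be the radius of a $\frac1j$-trap of $T$, and set $n_j:=\lceil\sqrt j/r_j\rceil$. Lemma~\ref{l:trap} gives
\[
g_{V,z}(Lr_j)\ge\frac{r_j}{4L},\qquad g_{V,z}\Big(\frac{3Lr_j}j\Big)\ge\frac{r_j}{jL}.
\]
By \eqref{e:count}, $\lceil4Lu/r_j\rceil$ iterations of $V$ take $\bB_u(z)$ into $\bB_{Lr_j}(z)$, and $L^2j$ further iterations take that ball into $\bB_{3Lr_j/j}(z)$. Since $j\le1/r_j$, the total is at most $(4Lu+1+L^2)/r_j$, which is less than $n_j$ for large $j$. Hence, for large $j$,
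\[
\sup_{x\in\bB_s(0)}\|V^nx-z\|\le\frac{3Lr_j}{j}\qquad\forall n\ge n_j .
\]
So $V$ is super-regular and $n_je_{n_j}(V,s)\le6L/\sqrt j$ for large $j$.

(ii) Let $Q:=\{\sqrt n:n\in\Lambda,\ n\ge2\}$ and $T\notin P_Q$. By (i), $V$ is super-regular. Choose $n_j\in\Lambda$ with $n_j\to\infty$ such that $T$ has $\frac14$-traps of the radii $n_j^{-i/2}$, $1\le i\le j$. Fix $k\in\NN$, let $j\ge k$, and write $q:=\sqrt{n_j}$. Then
\[
g_{V,z}(Lq^{-i})\ge\frac{q^{-i}}{4L}\qquad(1\le i\le k).
\]
By \eqref{e:count}, $\lceil4Luq\rceil$ iterations take $\bB_u(z)$ into $\bB_{L/q}(z)$. For $2\le i\le k$, another $\lceil4L^2q\rceil$ iterations take $\bB_{Lq^{1-i}}(z)$ into $\bB_{Lq^{-i}}(z)$. The total is $O(q)$, so it is less than $n_j=q^2$ for large $j$. Thus $e_{n_j}(V,s)\le Ln_j^{-k/2}$ for large $j$, and $k$ was arbitrary.
\end{proof}

We now take $C=X$.

\begin{theorem}[rates for monotone operators]\label{t:mono}\mbox{}
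\begin{enumerate}
\item There is a $\sigma$-lower porous subset of $(\MM,\tro)$ outside which every $A$ has a unique zero and all the mappings $T_{A,\gamma,\lambda}$ are super-regular. For each such $A$ there are integers $n_j\to\infty$ with
\[
e_{n_j}(T_{A,\gamma,\lambda},s)=o(1/n_j)\qquad\forall\gamma>0,\ \forall\lambda\in(0,1],\ \forall s>0 .
\]
\item Let $\Lambda\subset\NN$ be infinite. Outside a $\sigma$-upper porous subset of $(\MM,\tro)$, the $n_j$ can be chosen in $\Lambda$ and so that these errors are $o(n_j^{-p})$ for every $p>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Transfer Theorem~\ref{t:general} through the isometry of Fact~\ref{f:minty}, and use Lemma~\ref{l:step}.
\end{proof}

The space $\JJ$ of firmly nonexpansive mappings carries in \cite{Wang} the metric that makes $A\mapsto J_A$ an isometry. So all our statements on $\MM$ are also statements on $\JJ$.

\section{Slow mappings and the two thresholds}\label{s:slow}

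Two approximate fixed points that are far apart force slow convergence. To measure this, put
\[
D_n^m(T):=\sup_{x,y\in\bB_m(0)}\big(\|x-y\|-n\|x-Tx\|-n\|y-Ty\|\big),\qquad D_n:=D_n^1 .
\]
If $T$ has two fixed points in $\bB_m(0)$ at distance $\delta$, then $D_n^m(T)\ge\delta$ for all $n$. Also
\begin{equation}\label{e:lip}
|D_n^m(S)-D_n^m(T)|\le2n\|S-T\|_m ,
\end{equation}
so $D_n^m$ is continuous on $\NC$. If $V$ is a super-regular variant of $T$ with constant $L$, then $\|x-V^nx\|\le n\|x-Vx\|\le Ln\|x-Tx\|$, and consequently
\begin{equation}\label{e:lower}
D_{Ln}^m(T)\le\diam V^n(\bB_m(0))\le2e_n(V,m).
\end{equation}

We work in the open set $\UU:=\{T\in\NC:\|T\|_1<1/2\}$. The next lemma finds a slow mapping in every potential hole.

\begin{lemma}[filling holes]\label{l:fill}
Let $T\in\UU$ and $\alpha\in(0,1)$. If $r>0$ is small enough, then for every $S\in\NC$ with $\rho(S,T)\le r$ there is $S'\in\UU$ such that $\rho(S',S)<\alpha r$ and
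\[
D_n(S')\ge\max\{\alpha r/8,\ D_n(T)-12nr\}\qquad\forall n\in\NN .
\]
\end{lemma}

\begin{proof}
Let $6r<1/2-\|T\|_1$ and $r<\diam C$. By \eqref{e:down}, $\|S-T\|_1<5r$, so $S$ maps $\bB_1(0)$ into $\bB_{1/2}(0)$. Fact~\ref{f:afp} gives $z\in\bB_1(0)$ with $\|Sz-z\|\le\alpha r/4$. Apply Lemma~\ref{l:pert}(ii) to $S$ with radius $\alpha r/4$. We obtain $S'$ with $\|S'-S\|_\infty\le3\alpha r/4$ that has two fixed points at distance $\alpha r/8$ in $\bB_{\alpha r/4}(Sz)\subset\bB_1(0)$. As $\|S'-T\|_1<6r$, we have $S'\in\UU$, and \eqref{e:lip} finishes the proof.
\end{proof}

\begin{theorem}[slow mappings are not $\sigma$-porous]\label{t:slow}
For a rate $b$, let
\[
\Sigma(b):=\Big\{T\in\NC:\ \inf_n\frac{D_n(T)}{b_n}>0\Big\}.
\]
\begin{enumerate}
\item If $\inf_nnb_n=0$, then $\Sigma(b)$ is not $\sigma$-lower porous.
\item If $b$ is rapidly decreasing, then $\Sigma(b)$ is not $\sigma$-upper porous.
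\end{enumerate}
\end{theorem}

\begin{proof}
For any positive null sequence $c$, define
\[
O(c):=\Big\{T\in\UU:\ \inf_n\,(D_n(T)-c_n)>0\Big\},\qquad F(c):=\overline{O(c)} .
\]
By continuity, every $T\in F(c)$ satisfies $D_n(T)\ge c_n$ for all $n$. In particular $F(b)\subset\Sigma(b)$. Lemma~\ref{l:pert}(ii), applied to the zero mapping with a small radius, gives a member of $\UU$ with two distinct fixed points in $\bB_1(0)$. Multiplying $b$ by a positive constant does not change $\Sigma(b)$, so we may assume that $O(b)\ne\varnothing$.

(i) By Fact~\ref{f:foran}(i), it suffices to show that $F(b)$ is not lower porous at any $T\in O(b)$. Put $\delta:=\inf_n(D_n(T)-b_n)$ and let $\alpha\in(0,1)$. There are arbitrarily large $N$ with $Nb_N<\alpha\delta/192$. For a sufficiently large such $N$ put $r:=\delta/(24N)$, so that $b_N<\alpha r/8$. Let $\rho(S,T)\le r$, and take $S'$ from Lemma~\ref{l:fill}. Then
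\[
D_n(S')-b_n\ge
\begin{cases}
\delta-12Nr=\delta/2,& n\le N,\\
\alpha r/8-b_N>0,& n>N .
\end{cases}
\]
Hence $S'\in O(b)$. So for arbitrarily small $r$ there is no $(\alpha,r)$-hole of $F(b)$ at $T$.

(ii) Let $\mathcal F$ consist of the nonempty sets $F(c)$ with $c$ positive and rapidly decreasing, but not necessarily monotone. It contains $F(b)$. We verify the hypothesis of Fact~\ref{f:foran}(ii).

Let an open set $W$ meet $F(c)\in\mathcal F$. Pick $T_0\in O(c)\cap W$, put $\delta:=\inf_n(D_n(T_0)-c_n)$, and define
\[
c_n^*:=c_n+\min\{\delta/2,\ n^2c_n\}.
\]
Then $c^*$ is rapidly decreasing, $T_0\in O(c^*)$ and $F(c^*)\subset F(c)$. Take $F^*:=F(c^*)$ and $W^*:=W\cap\UU$. It remains to show that $F(c)$ is not upper porous at any $T\in F(c^*)\cap\UU$.

Let $\alpha\in(0,1)$. Choose $N>96/\alpha$ such that $c_n^*-c_n=n^2c_n$ for all $n\ge N$. Let $r$ be so small that Lemma~\ref{l:fill} applies and $12nr<c_n^*-c_n$ for all $n<N$. For $n\ge N$, either $c_n<\alpha r/8$ or
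\[
12nr\le\frac{96}{\alpha}\,nc_n<n^2c_n=c_n^*-c_n .
\]
Therefore
\[
\max\{\alpha r/8,\ c_n^*-12nr\}>c_n\qquad\forall n\in\NN .
\]
Given $S$ with $\rho(S,T)\le r$, the mapping $S'$ of Lemma~\ref{l:fill} thus satisfies $D_n(S')>c_n$ for all $n$. Since $D_n(S')\ge\alpha r/8$ and $c_n\to0$, we get $S'\in O(c)$. So for all small $r$ there is no $(\alpha,r)$-hole of $F(c)$ at $T$.
\end{proof}

Together with Section~\ref{s:main}, this yields the complete classification.

\begin{theorem}[sharp thresholds]\label{t:threshold}
Let $a$ be a rate, $\gamma>0$ and $\lambda\in(0,1]$. Let $E$ be either of the sets
\begin{gather*}
\{A\in\MM:\ T_{A,\gamma,\lambda}\text{ does not attain }a\},\\
\{T\in\NC:\ (1-\lambda)\Id+\lambda T\text{ does not attain }a\}.
\end{gather*}
\begin{enumerate}
\item $E$ is $\sigma$-lower porous if and only if $\inf_nna_n>0$.
\item $E$ is $\sigma$-upper porous if and only if $a$ is not rapidly decreasing.
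\item If the iterated mapping is $J_A$, $R_A$ or $T$ itself, then $E$ is of first category for every $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $A$ with $T=R_A$. In both cases the iterated mapping $V$ is a variant of $T$, with a constant $L$ independent of $T$.

If $\inf_nna_n>0$, then $E$ lies in the exceptional set of Theorem~\ref{t:general}(i). If $a$ is not rapidly decreasing, there are $p,\kappa>0$ and an infinite set $\Lambda$ with $a_n\ge\kappa n^{-p}$ for $n\in\Lambda$. Then $E$ lies in the exceptional set of Theorem~\ref{t:general}(ii).

For the converses put $b_n:=a_{\lceil n/L\rceil}$. This is a rate. It satisfies $\inf_nnb_n=0$ if $\inf_nna_n=0$, and it is rapidly decreasing if $a$ is. Let $T\in\Sigma(b)$. If $V$ is super-regular, then \eqref{e:lower} and $b_{Ln}=a_n$ give $\inf_ne_n(V,1)/a_n>0$. So in any case $V$ does not attain $a$. Thus $\Sigma(b)\subset E$, and Theorem~\ref{t:slow} completes the proof of (i) and (ii).

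(iii) We first show that, for a dense set of $T$, the mapping $V$ is constantly equal to $w$ on some ball $\bB_r(w)$. When $V=T$, this follows from Lemma~\ref{l:pert}(i), because mappings with a fixed point are dense by Theorem~\ref{t:general}. When $V=J_A$, we use the finite termination condition $0\in\operatorname{int}Aw$ of \cite{Rock}. Operators $A$ with a zero $w$ are dense. The operator $A_r:=A+r\,\partial\|\cdot-w\|$ is maximally monotone, since the second summand is maximally monotone with full domain \cite{BC}. For each $x$ we have $J_{A_r}x=J_A(x-rv)$ for some $v$ with $\|v\|\le1$. Hence $\tro(A_r,A)\le2r$. Finally $\bB_r(0)\subset A_rw$, so $J_{A_r}\equiv w$ on $\bB_r(w)$.

For such $V$, \eqref{e:trap} with $\theta=0$ shows that $V^n(\bB_j(0))=\{w\}$ for all large $n$. Hence the sets
\[
W_j:=\{T:\ \diam V^n(\bB_j(0))<a_n/j\text{ for some }n\ge j\}\qquad(j\in\NN)
\]
are dense. They are open, because any $V,V'\in\NC$ satisfy $\|V^n-(V')^n\|_j\le n\|V-V'\|_m$ for $m\ge j+n\|V0\|$. If $V$ is super-regular and $j\ge\max\{s,\|x_V\|\}$, then $e_n(V,s)\le\diam V^n(\bB_j(0))$. So $V$ attains $a$ whenever it is super-regular and $T\in\bigcap_jW_j$. By Theorem~\ref{t:general}(i), these $T$ form a residual set.
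\end{proof}

\begin{example}
\emph{The three notions of smallness are distinguished by the proximal point algorithm.} Let $E(a)$ be the set of $A\in\MM$ for which $J_A$ does not attain $a$.

(1) For $a_n=1/n$, the set $E(a)$ is $\sigma$-lower porous.

(2) For $a_n=1/(n\log(n+1))$, and for $a_n=n^{-p}$ with $p>1$, it is $\sigma$-upper porous but not $\sigma$-lower porous.

(3) For $a_n=e^{-\sqrt n}$ or $a_n=2^{-n}$, it is of first category but not $\sigma$-upper porous.

By Theorem~\ref{t:mono}(i), the negative assertions remain true after all operators whose resolvent is not super-regular are removed from $E(a)$.
\end{example}

It remains to justify the use of subsequences.

\begin{proposition}[no rate along the whole sequence]\label{p:subseq}
Let $a$ be a rate. The mappings $T\in\NC$ having a super-regular variant $V$ with $e_n(V,s)=O(a_n)$ for every $s>0$ form a set of first category.
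\end{proposition}

\begin{proof}
Such a $T$ has a fixed point $z$. Fix an integer $m\ge\|z\|+1$. By \eqref{e:lower}, there are $L,j\in\NN$ for which $T$ belongs to the closed set
\[
K_{m,L,j}:=\{S\in\NC:\ D_{Ln}^m(S)\le ja_n\ \ \forall n\in\NN\}.
\]
By Lemma~\ref{l:pert}(ii), $T$ is a limit of mappings with two distinct fixed points in $\bB_m(0)$. None of these lies in $K_{m,L,j}$, since $a_n\to0$. So $T$ lies on the boundary of one of countably many closed sets, and each such boundary is nowhere dense.
\end{proof}

\section{Splitting with an arbitrary second operator}\label{s:split}

If no rate is required, one exceptional set also serves all inclusions $0\in Ax+Bx$. The cases $\lambda=1/2$ and $\lambda=1$ below are the Douglas--Rachford and Peaceman--Rachford methods. Their convergence under uniform monotonicity is studied in \cite{LMV}. Property (b) in the proof is the local Rakotch property of \cite{RZ01,BRT}; we repeat the short argument for its typicality.

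\begin{theorem}[super-regularity of all splitting operators]\label{t:split}
There is a $\sigma$-lower porous subset of $(\MM,\tro)$ outside which every $A$ is a homeomorphism of $X$ onto $X$ with the following property. For all $B\in\MM$, $\gamma>0$ and $\lambda\in(0,1]$, the mapping
\[
V:=(1-\lambda)\Id+\lambda R_{\gamma B}R_{\gamma A}
\]
is super-regular, and $J_{\gamma A}x_V$ is the unique zero of $A+B$.
\end{theorem}

\begin{proof}
Consider the following properties of $T\in\NX$:
\begin{itemize}
\item[(a)] $\|x\|-\|Tx\|\to\infty$ as $\|x\|\to\infty$;
\item[(b)] $\inf\{\Delta_T(x,y):\ x,y\in\bB_j(0),\ \|x-y\|\ge1/j\}>0$ for every $j\in\NN$.
\end{itemize}
Property (a) is equivalent to $\Delta_T(x,y)\to\infty$ as $\|x\|\to\infty$, for one or every fixed $y$. Hence (a) and (b) together imply
\begin{equation}\label{e:pos}
\inf\{\Delta_T(x,y):\ \|x-y\|\ge t\}>0\qquad\text{for each fixed $y\in X$ and }t>0 .
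\end{equation}

{\sl Claim 1. Both properties hold outside a $\sigma$-lower porous set.}
If $\|T\|_m\le m-j$, then $\|Tx\|\le\|x\|-j$ whenever $\|x\|\ge m$. So Lemma~\ref{l:ball} settles (a). For (b), fix $j$ and $T$, and let $0<r<1$. Then
\[
\rho((1-r)T,T)\le r\sum_{m=1}^\infty2^{-m}(m+\|T0\|)=(2+\|T0\|)r .
\]
If $\rho(S,(1-r)T)<2^{-j-1}r/(4j)$, then \eqref{e:down} shows that $\Delta_S(x,y)\ge r/j-r/(2j)$ for all pairs in (b). So the mappings that violate (b) for this $j$ form a lower porous set.

{\sl Claim 2. If $R_A$ satisfies \textup{(a)} and \textup{(b)}, then $V$ is super-regular.}
By \eqref{e:phi} and \eqref{e:delta}, $R_{\gamma A}$ satisfies (a) and (b). As $R_{\gamma B}$ is nonexpansive, $\Delta_V\ge\lambda\Delta_{R_{\gamma A}}$, so $V$ satisfies them too. By (a), $V$ maps all large balls $\bB_m(0)$ into themselves, and it has a fixed point $z$ by Fact~\ref{f:afp}. By \eqref{e:pos}, $g_{V,z}(t)>0$ for all $t>0$. Now apply \eqref{e:count}.

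Let $R_A$ satisfy (a) and (b). A point $p+\gamma p^*$ with $(p,p^*)\in\gr A$ is fixed by $V$ if and only if $J_{\gamma B}(p-\gamma p^*)=p$, that is, if and only if $-p^*\in Bp$. By Claim 2, exactly one pair $(p,p^*)\in\gr A$ satisfies $-p^*\in Bp$, and $p=J_{\gamma A}x_V$. Taking for $B$ the constant operators and the normal cone operators of singletons, we see that $A$ is a bijection of $X$. Finally, for $(p,p^*),(q,q^*)\in\gr A$,
\[
\Delta_{R_A}(p+p^*,q+q^*)\le2\min\{\|p-q\|,\|p^*-q^*\|\}.
\]
By \eqref{e:pos}, each of $p\to q$ and $p^*\to q^*$ forces $p+p^*\to q+q^*$. Hence $A$ and $A^{-1}$ are continuous.
\end{proof}

\section*{Appendix}

For completeness we give the standard arguments for Fact~\ref{f:foran}. Both use that an open ball which misses a set also misses its closure.

\begin{proof}[Proof of Fact~\ref{f:foran}(i)]
Suppose that $F=\bigcup_iP_i$ with each $P_i$ lower porous. For $j\ge2$ let $P_{i,j}$ be the set of $x\in P_i$ at which $P_i$ has a $(1/j,r)$-hole for every $r\le1/j$. These sets cover $F$. By Baire's theorem there are $i,j$ and an open set $W$ with $\varnothing\ne F\cap W\subset\overline{P_{i,j}}$. Let $x\in F\cap W$ and let $r$ be small. Pick $x'\in P_{i,j}$ with $d(x,x')\le r$. A $(1/j,r)$-hole of $P_i$ at $x'$ lies in $W$ and misses $\overline{P_{i,j}}$, so it is a $(1/(2j),2r)$-hole of $F$ at $x$. Thus $F$ is lower porous at every point of $F\cap W$, contrary to the hypothesis.
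\end{proof}

\begin{proof}[Proof of Fact~\ref{f:foran}(ii)]
Suppose that $F_0\in\mathcal F$ equals $\bigcup_{j\in\NN}P_j$ with each $P_j$ upper porous, and put $W_0:=M$. We construct $F_j\in\mathcal F$ and open sets $W_j$ such that
\[
F_j\subset F_{j-1},\quad\overline{W_j}\subset W_{j-1},\quad\diam W_j\le1/j,\quad F_j\cap W_j\ne\varnothing,\quad F_j\cap W_j\cap P_j=\varnothing .
\]
If some point of $F_{j-1}\cap W_{j-1}$ lies outside $\overline{P_j}$, let $F_j:=F_{j-1}$ and let $W_j$ be a small ball about that point. Otherwise $F_{j-1}\cap W_{j-1}\subset\overline{P_j}$. In this case apply the hypothesis to $F_{j-1}$ and $W_{j-1}$. Let $F_j:=F^*$, and let $W_j\subset W^*$ be a small ball about a point of $F^*\cap W^*$. No $x\in F_j\cap W_j$ belongs to $P_j$: the small holes of $P_j$ at $x$ would be holes of $F_{j-1}$, and $F_{j-1}$ is not upper porous at $x$.

By completeness, the closed sets $F_j\cap\overline{W_j}$ have a common point. It lies in $F_j\cap W_j$ for every $j$, and hence in $F_0\setminus\bigcup_jP_j$. This is a contradiction.
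\end{proof}

\end{document}
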